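# Spurious hyperparameter estimates from the generalized Golub–Kahan approximation of the marginal posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Golub–Kahan (genGK) bidiagonalization gives an inexpensive approximation to the marginal posterior of the hyperparameters in a linear Gaussian inverse problem. We ask what the maximizer of this approximation estimates. For algebraically decaying spectra and a flat hyperprior, we show that it lies at a spurious mode, where the prior variance is far too large and the reconstruction is effectively unregularized. This happens even when the approximation is accurate at the true hyperparameters, and we determine the order of the error as a function of the iteration count $k$. For $m$ observations and eigenvalues $j^{-p}$, the estimate is consistent only when $m-k$ does not exceed an explicit, sharp constant. For $p=2$, omitting the last step is enough to destroy consistency. We also determine when a consistent local minimizer exists, and show that a trace correction makes the global minimizer consistent.

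## 1 Introduction

A Bayesian inverse problem usually depends on hyperparameters, such as the variances of the noise and of the prior. Empirical Bayes methods select them by minimizing the negative logarithm $\mathcal F$ of the marginal posterior. This function contains a log-determinant and a quadratic form, both expensive for large problems.

Hall-Hooper, Saibaba, Chung and Miller [1] replace $\mathcal F$ by an approximation $\tilde{\mathcal F}_k$ built from $k$ genGK steps. They bound its error at a given hyperparameter, observe errors comparable to those of the truncated SVD, and obtain good reconstructions with a local optimizer. They also propose using the approximation in Markov chain Monte Carlo and variational Bayes methods, which depend on its global shape.

A pointwise error bound does not locate a minimizer. Moreover, the genGK subspace, unlike a singular subspace, is generated by the data to which it is then fitted. This leads to our question: *how many genGK steps are needed before the global minimizer of $\tilde{\mathcal F}_k$ is the right one?* One would expect a number comparable to the effective dimension $N$, the number of components in which the signal exceeds the noise. For algebraically decaying spectra, almost all $m$ steps are needed.

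**Overview of main contributions.** Suppose that the eigenvalues decay like $j^{-p}$, and let $J=\min\{m,k^{1+2/p}\}$.

1. We show that the global minimizer overestimates the prior variance by a factor of exact order $(J/k)\,(1+(J/N)^p)$. For $k\gg m^{p/(p+2)}$ the estimated noise variance also collapses. Once $J\gg N$, the approximate posterior gives exponentially small probability to the true values.
2. We identify what is estimated: the mean square residual and the mean square coefficient of the unregularized LSQR iterate.
3. For eigenvalues $j^{-p}$ we find a sharp constant $\ell_*(p)$. The estimate is consistent if $m-k<\ell_*(p)$ and inconsistent if $m-k>\ell_*(p)$.
4. We show that $k/N\to\infty$ is the condition for a consistent *local* minimizer. Under this condition the global minimizer is consistent for the truncated SVD objective with $k=o(m)$, and for the genGK objective with a trace correction.

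### 1.1 Related work

The genGK process was applied to Bayesian inverse problems in [5]. Projected likelihoods similar to that of [1] appear in [11] and in recent work of Li [9]. The sequel [3] notes that a low-rank approximation is not always suitable and turns to stochastic trace estimation. Stankewitz and Szabó [15] prove contraction rates for Krylov approximations of the posterior under a given prior.

The closest results concern the direction of a bias. Potapczynski et al. [13] determine the sign of the bias in each term of the likelihood for truncated conjugate gradients and random features, and study the effect on the hyperparameters experimentally. Harvey, Pleiss and Hughes [6] prove that a low-rank variational covariance pushes the signal-to-noise ratio upward in a coordinate update. It is also known that parameter choice rules need adjustment on projected problems [4, 14], and that Krylov regression typically uses more degrees of freedom than it has steps [7]. To our knowledge, the global minimizer of the genGK objective has not been located before. The failure found here is not a truncation bias, since it is absent for the truncated SVD of the same rank.

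Several of our tools are standard. The stationarity equations are MacKay's [10], and the trace correction is that of Titsias [16]. Deflating large eigenvalues before using a Chebyshev-type polynomial follows [2], and the resulting exponent $p+2$ is familiar from conjugate gradient rates for power-law spectra [17]. Our interpolation arguments are in the spirit of [8, 12].

### 1.2 Outline of the paper

Section 2 describes the model and the objective function. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Background and Problem Setup

### 2.1 Notation

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$, on the constant $c_0$ below, and on any tolerances fixed in the statement. We write $a\asymp b$ if $cb\le a\le Cb$. Norms of vectors are Euclidean, and arithmetic is exact.

### 2.2 The two-hyperparameter model

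As in [1, Section 4.3], let
$$
d=As+\eta,\qquad \eta\sim\mathcal N(0,\theta_1I_m),\qquad s\sim\mathcal N(\mu,\theta_2^2Q_0),
$$
with $A\in\mathbb R^{m\times n}$, $m\le n$, and the flat hyperprior on $\theta_1>0$, $\theta_2\ge0$. Set $b=d-A\mu$, $\hat A=AQ_0^{1/2}$ and $K=\hat A\hat A^\top$. Let $\lambda_1>\dots>\lambda_m>0$ be the eigenvalues of $K$. For fixed $p>1$ and $c_0\ge1$ we use two assumptions:

- **(A1)** $c_0^{-1}j^{-p}\le\lambda_j\le c_0j^{-p}$ for $j\le m$.
- **(A2)** $c_0^{-1}j^{-p-1}\le\lambda_j-\lambda_{j+1}\le c_0j^{-p-1}$ for $j<m$.

Assumption (A1) is in force throughout, and (A2) only where stated.

The data are drawn from the model itself, with hyperparameters $\theta^*$. Define the effective dimension $N$ by $N^p=\theta_2^{*2}/\theta_1^*=:t_*$, and assume $1\le N\le m$. In asymptotic statements we let
$$
N\to\infty,\qquad N/m\to0. \tag{2.1}
$$
An estimate is *consistent* if $\hat\theta_i/\theta_i^*\to1$ in probability for $i=1,2$. Under (2.1) the minimizer of the exact objective $\mathcal F$ is consistent (Lemma C.1).

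### 2.3 The genGK objective function

Run $k$ genGK steps with $A$, $Q_0$, the identity noise covariance, and starting vector $b$. Let $B_k\in\mathbb R^{(k+1)\times k}$ be the bidiagonal matrix. The eigenvalues $\vartheta_1\ge\dots\ge\vartheta_k$ of $B_k^\top B_k$ are the Ritz values of $\hat A^\top\hat A$ on
$$
\mathcal V_k=\{\hat A^\top\psi(K)b:\ \deg\psi<k\}.
$$
Almost surely $\dim\mathcal V_k=k$ for all $k\le m$. Cauchy interlacing gives
$$
\lambda_{i+m-k}\le\vartheta_i\le\lambda_i. \tag{2.2}
$$

With $t=\theta_2^2/\theta_1$, the objective of [1] is
$$
2\tilde{\mathcal F}_k(\theta)=m\log\theta_1+L_k(t)+q_k(t)/\theta_1,
$$
where $L_k(t)=\sum_{i\le k}\log(1+t\vartheta_i)$ and
$$
q_k(t)=\|b\|^2e_1^\top(I+tB_kB_k^\top)^{-1}e_1=\min_{x\in\mathcal V_k}\big\{\|b-\hat Ax\|^2+t^{-1}\|x\|^2\big\}. \tag{2.3}
$$
Let $x_k(t)$ be the minimizer in (2.3). The projected MAP estimate of $s$ is then $\mu+Q_0^{1/2}x_k(t)$. The limit $x_k=x_k(\infty)$ is the LSQR iterate, and we set
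$$
\rho_k=\|b-\hat Ax_k\|^2,\qquad Y_k=\|x_k\|^2.
$$

For fixed $t$, the best noise variance is $\theta_1=q_k(t)/m$. It therefore remains to minimize
$$
P_k(t)=m\log q_k(t)+L_k(t).
$$
For $k<m$ we have $\rho_k>0$ almost surely, so a minimizer exists. We write $q,L,P,x(t)$ for the exact quantities, which correspond to $k=m$.

## 3 Analysis of the genGK estimates

Throughout, $\hat\theta$ denotes any global minimizer of $\tilde{\mathcal F}_k$, and
$$
\hat t=\hat\theta_2^2/\hat\theta_1,\qquad J=\min\{m,\,k^{1+2/p}\}.
$$

### 3.1 The global minimizer

After $k$ steps, the quadratic term is accurate for $t$ up to order $J^p$. At that level it rewards the fit of about $J$ components of the data. The log-determinant has only $k$ terms and charges $O(k\log(eJ/k))$ for this fit. The next result describes the effect of this imbalance.

**Proposition 3.1.** *Let $0<\delta<1$. There are constants $k_0,\ell_0,c,C$ such that, with probability at least $1-\delta$, the following hold simultaneously for all $k_0\le k\le m-\ell_0$.*

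*(i) The prior variance satisfies*
$$
\frac{\hat\theta_2^2}{\theta_2^{*2}}\ge c\,\frac Jk\Big(1+\Big(\frac JN\Big)^p\Big).
$$

*(ii) If $J=m$, the noise variance satisfies*
$$
\hat\theta_1/\theta_1^*\le C\exp\big(-c\,k^{1+p/2}m^{-p/2}\big).
$$

*(iii) The probability density proportional to $e^{-\tilde{\mathcal F}_k}$ gives mass at most $e^{-cJ}$ to the set $\{\theta_2^2/\theta_1\le cJ^p\}$.*

*Proof.* See Appendix B.1. ∎

Under (2.1), the bound in (i) diverges whenever $k\to\infty$. Since the statement is simultaneous in $k$, it covers data-dependent stopping rules. The set in (iii) contains $\theta^*$ once $J\ge CN$, so a sampler that mixes correctly will almost never visit the true values.

Estimating a correlation length as well does not help.

**Corollary 3.2.** *Suppose that the minimization also runs over a parameter $\theta_3$, with prior covariance $\theta_2^2Q(\theta_3)$ and $c_0^{-1}Q_0\preceq Q(\theta_3)\preceq c_0Q_0$. Then (i) and (ii) hold at every global minimizer at which genGK has not broken down.*

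*Proof.* See Appendix B.2. ∎

The hypothesis holds for Matérn kernels of fixed smoothness with correlation length in a compact subset of $(0,\infty)$, because their spectral densities are then uniformly comparable.

With regular spacing, the order in (i) is exact and the minimizer can be identified.

**Proposition 3.3.** *Assume also (A2), and let $0<\delta<1$. For each $k_0\le k\le m-\ell_0$, with probability at least $1-\delta$,*
$$
\frac{\hat\theta_2^2}{\theta_2^{*2}}\asymp\frac Jk\Big(1+\Big(\frac JN\Big)^p\Big),
$$
*and*
$$
\Big|\frac{k\hat\theta_2^2}{Y_k}-1\Big|\le\frac{Ck}J,\qquad
\Big|\frac{\rho_k}{\hat\theta_1}-(m-k)\Big|\le\frac{Ck^2}J,\qquad
\frac{\|x_k(\hat t)-x_k\|}{\|x_k\|}\le\frac{Ck}J.
$$

*Proof.* See Appendix B.3. ∎

Thus, if $k\to\infty$ and $k/m\to0$, then $\hat\theta_1\sim\rho_k/(m-k)$ and $\hat\theta_2^2\sim Y_k/k$, and the selected regularization has no asymptotic effect on the iterate. For $N^{p/(p+2)}\le k\le m^{p/(p+2)}$, the overestimate grows like $k^{p+2+2/p}$. In this range, more iterations make the estimate worse.

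### 3.2 A sharp threshold

Proposition 3.1 leaves open only the last few steps. For the model spectrum we can determine what happens there. Define
$$
G(y)=-\frac1y\int_0^y\log|1-x^p|\,dx,\qquad H_p=\max_{y\ge1}G(y),\qquad
\ell_*(p)=\frac{p-\log(1+p)}{2H_p}.
$$
The function $G$ is continuous, positive at $1$, and tends to $-\infty$ at infinity. Hence $0<H_p<\infty$.

**Proposition 3.4.** *Let $\lambda_j=j^{-p}$, assume (2.1), and let $k=m-\ell$ for a fixed integer $\ell\ge0$.*

*(i) If $\ell<\ell_*(p)$, then $\hat\theta$ is consistent.*

*(ii) If $\ell>\ell_*(p)$, then, in probability,*
$$
\frac1m\log\frac{\hat\theta_1}{\theta_1^*}\to-2H_p,\qquad
\Big(\frac Nm\Big)^p\frac{\hat\theta_2^2}{\theta_2^{*2}}\to\frac1{p+1}.
$$

*Proof.* See Appendix C.2. ∎

Suppose that $\ell_*(p)$ is not an integer. Together with Proposition 3.1, this shows that along any sequence $k\to\infty$, the estimate is consistent if and only if eventually $m-k<\ell_*(p)$. Rounded values are given below. For $p=2$, the maximum of $G$ is attained where $y=\coth y$.

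| $p$ | $H_p$ | $\ell_*(p)$ | consistent for |
|---|---|---|---|
| 2 | 0.82 | 0.55 | $k=m$ |
| 3 | 0.61 | 1.32 | $k\ge m-1$ |
| 4 | 0.49 | 2.45 | $k\ge m-2$ |

### 3.3 Local minimizers and a corrected objective

Let $\xi_k=\operatorname{tr}K-\|B_k\|_F^2$. Then $t\xi_k$ is the quantity that [1] monitors to assess accuracy at $\theta$. Let $\hat{\mathcal F}_k$ be the truncated SVD objective of [1], obtained from $\mathcal F$ by replacing $\lambda_j$ with zero for $j>k$.

**Proposition 3.5.** *Assume (A2) and (2.1), and let $k\to\infty$ with $k<m$.*

*(i) If $k/N\to\infty$, then $\tilde{\mathcal F}_k$ has a consistent sequence of local minimizers. If $k=O(N)$, it has no consistent sequence of stationary points.*

*(ii) If $k/N\to\infty$, then the global minimizers of*
$$
\tilde{\mathcal F}_k(\theta)+\frac{\theta_2^2}{2\theta_1}\,\xi_k
$$
*are consistent.*

*(iii) If $k/N\to\infty$ and $k/m\to0$, then the global minimizers of $\hat{\mathcal F}_k$ are consistent.*

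*Proof.* See Appendix D. ∎

Part (i) is compatible with the good results reported in [1] for a local optimizer. Part (iii) shows that low rank alone does not cause the failure.

The proof also gives $|\mathcal F(\theta^*)-\tilde{\mathcal F}_k(\theta^*)|=O_P(N^pk^{1-p})$ when $k/N\to\infty$. This tends to zero for $k\gg N^{p/(p-1)}$. The approximation can therefore be asymptotically exact at the truth while its global minimizer diverges.

## 4 Conclusions

For algebraically decaying spectra, the genGK marginal posterior has a mode near the truth once $k\gg N$. Its dominant mode, however, is spurious until the bidiagonalization is within a bounded number of steps of termination. Local optimization can succeed, but global optimization and sampling require a safeguard. For optimization, adding the error indicator of [1] to the objective is enough.

Our analysis assumes a flat hyperprior, a nonsingular $K$, and exact arithmetic. It does not cover hyperpriors that confine the variances, exponentially decaying spectra, or the borderline case $m-k=\ell_*(p)$.

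## Appendix A. Preliminary estimates

By scaling, take $\theta_1^*=1$. The squared coordinates of $b$ in the eigenbasis of $K$ are
$$
w_j=(1+t_*\lambda_j)g_j^2,
$$
with $g_j$ independent standard normal variables.

### A.1 Stationary points

The SVD of $B_k$ gives numbers $z_i$ such that
$$
q_k(t)=\rho_k+\sum_{i\le k}\frac{z_i^2}{1+t\vartheta_i},\qquad
Y_k(t):=\|x_k(t)\|^2=\sum_{i\le k}\frac{z_i^2}{\vartheta_i}\Big(\frac{t\vartheta_i}{1+t\vartheta_i}\Big)^2=-t^2q_k'(t).
$$
In particular, $q_k$ is decreasing and convex, and $Y_k(t)$ increases to $Y_k$. Put $\nu_k(t)=\sum_i t\vartheta_i/(1+t\vartheta_i)\le k$. At a stationary point of $\tilde{\mathcal F}_k$ with $t>0$,
$$
\theta_2^2\,\nu_k(t)=Y_k(t),\qquad
(m-\nu_k(t))\,\theta_1=\rho_k+\sum_i\frac{z_i^2}{(1+t\vartheta_i)^2}. \tag{A.1}
$$

**Lemma A.1.** *At such a point, with $\epsilon=1/(t\vartheta_k)$,*
$$
(1+\epsilon)^{-2}\le\frac{k\theta_2^2}{Y_k}\le1+\epsilon,\qquad
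\Big|\frac{\rho_k}{\theta_1}-(m-k)\Big|\le k\epsilon,\qquad
\|x_k(t)-x_k\|\le\epsilon\|x_k\|.
$$

*Proof.* The filter factors $t\vartheta_i/(1+t\vartheta_i)$ lie in $[(1+\epsilon)^{-1},1]$. This gives the first and third claims, and also $0\le k-\nu_k\le k\epsilon$. The last sum in (A.1) is at most $\epsilon Y_k(t)/t=\epsilon\theta_1\nu_k\le\epsilon\theta_1k$. The second claim follows. ∎

### A.2 The quadratic term

Define
$$
E(t)=-tq'(t)=\sum_j\frac{t\lambda_jw_j}{(1+t\lambda_j)^2}.
$$
Then $E(t)\le q(t)$ and $\|x(t)\|^2=tE(t)$. For $k\ge4$, let $h=\lfloor k/2\rfloor$ and $\tau=h^2/\lambda_h\asymp k^{p+2}$.

**Lemma A.2.** *(a) For $0<t\le\tau$,*
$$
0\le q_k(t)-q(t)\le32(t/\tau)^2E(t),\qquad \|x_k(t)-x(t)\|^2\le t\,(q_k(t)-q(t)).
$$
*In particular, for $t\le\tau/12$,*
$$
q_k(t)-q(t)\le\tfrac14E(t),\qquad \tfrac14tE(t)\le Y_k(t)\le\tfrac94tE(t). \tag{A.2}
$$

*(b) If $\tau\lambda_m\ge1$, then $\rho_k\le512\,\lambda_mY_m\,e^{-0.8\sqrt{\tau\lambda_m}}$.*

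*(c) $|\sqrt{Y_k}-\sqrt{Y_m}|\le\sqrt{\rho_k/\lambda_m}$.*

*Proof.* We use the Fejér polynomial of degree $h-1$,
$$
f(x)=\prod_{i=1}^{h-1}\Big(1-\frac x{\lambda_h\sin^2(i\pi/h)}\Big)
=\Big(\frac{\sin h\varphi}{h\sin\varphi}\Big)^2,\qquad x=\lambda_h\sin^2\varphi.
$$
On $[0,\lambda_h]$ it satisfies $0\le f(x)\le\min\{1,1/(\tau x)\}$. Since $\sum_i\sin^{-2}(i\pi/h)=(h^2-1)/3\ge h^2/4$, we have $f(-u)\ge\tau u/4$ for $u\ge0$.

For $0\le u\le\lambda_h$, write $u=\lambda_h\sinh^2\varphi$, so that $\varphi\ge0.8\sqrt{u/\lambda_h}$. Then
$$
\sqrt{f(-u)}=\frac1h\sum_{l=0}^{h-1}e^{(h-1-2l)\varphi}\ge\frac14e^{(h-1)\varphi/2}.
$$
Hence $f(-u)\ge e^{0.4\sqrt{\tau u}}/16$.

(a) The function minimized in (2.3) exceeds $q(t)$ by the squared norm of $x-x(t)$ in the inner product defined by $\hat A^\top\hat A+t^{-1}I$. This proves the second inequality, and it gives
$$
q_k(t)-q(t)=\min\Big\{\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,r(\lambda_j)^2w_j:\ \deg r\le k,\ r(-1/t)=1\Big\}.
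$$
Take
$$
r(x)=\frac{f(x)}{f(-1/t)}\prod_{i\le h}\frac{\lambda_i-x}{\lambda_i+1/t}.
$$
This vanishes at $\lambda_1,\dots,\lambda_h$. For $j>h$, we have $r(\lambda_j)^2\le16(t/\tau)^2f(\lambda_j)$, and $f(\lambda_j)\le2/(1+t\lambda_j)$ because $t\le\tau$. The first inequality follows. The triangle inequality then gives (A.2).

(b) We have
$$
\rho_k=\min\Big\{\sum_jr(\lambda_j)^2w_j:\ \deg r\le k,\ r(0)=1\Big\}. \tag{A.3}
$$
Take
$$
r(x)=\frac{f(x-\lambda_m)}{f(-\lambda_m)}\prod_{i\le h}(1-x/\lambda_i).
$$
For $j>h$, the assumption $\tau\lambda_m\ge1$ gives $f(\lambda_j-\lambda_m)\le2\lambda_m/\lambda_j$. Now use $Y_m=\sum_jw_j/\lambda_j$.

(c) The vector $x_k-x_m$ lies in the range of $\hat A^\top$, and $\|\hat A(x_k-x_m)\|^2=\rho_k$. ∎

### A.3 The data

By the law of the iterated logarithm, there is a constant $C$ such that the event
$$
\mathcal E=\Big\{\Big|\sum_{j\le i}(g_j^2-1)\Big|\le Ci^{2/3}\ \text{ for all }i\le m\Big\}
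$$
has probability at least $1-\delta/2$. **All later arguments take place on $\mathcal E$.** In asymptotic statements $\delta$ is fixed but arbitrary, so limits on $\mathcal E$ yield limits in probability.

For nonincreasing $a_j\ge0$, summation by parts gives
$$
\Big|\sum_ja_j(g_j^2-1)\Big|\le C\sum_jj^{-1/3}a_j,\qquad \sum_ja_jg_j^2\le C\sum_ja_j. \tag{A.4}
$$

Let $W(M)=M+N^pM^{1-p}$. There is a constant $M_0$ such that, for $M_0\le M\le m$,
$$
E(M^p)\asymp W(M),\qquad q(M^p)\le C\frac mM\,W(M),\qquad Y_m\le Cm^{p+1}. \tag{A.5}
$$
For the lower bound on $E$, keep the indices $M/2<j\le M$. There $M^p\lambda_j\asymp1$, and the sum of the $g_j^2$ is at least $M/4$. For the upper bounds, use (A.4), $N\le m$, and $\sum_j\min\{1,M^p\lambda_j\}\le CM$.

## Appendix B. The global minimizer

### B.1 Proof of Proposition 3.1

Set $t_-=\frac12\min\{\tau/12,m^p\}\asymp J^p$ and $W=W(J)$. For $k_0$ large, (A.2) and (A.5) apply at both $t_-$ and $2t_-$. We claim that there is $t_+\ge t_-$ with
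$$
\Delta:=(m-3)\log\frac{q_k(t_-)}{q_k(t_+)}-L_k(2t_+)\ge cJ. \tag{B.1}
$$
Let $C_2$ be a large constant, chosen before $k_0$ and $\ell_0$.

*Case 1: $J\ge C_2k$.* Take $t_+=2t_-$. By convexity, $q(t_-)-q(t_+)\ge E(t_+)/2$. With (A.2) this gives
$$
q_k(t_-)-q_k(t_+)\ge\tfrac14E(t_+),\qquad q_k(t_+)\le\tfrac54q(t_+).
$$
By (A.5), $q_k(t_-)/q_k(t_+)\ge1+cJ/m$. The first term of $\Delta$ is therefore at least $cJ$. By (2.2),
$$
L_k(2t_+)\le\sum_{j\le k}\log\big(1+C(J/j)^p\big)\le Ck\log(eJ/k).
$$
This proves (B.1) when $C_2$ is large.

*Case 2: $J<C_2k$.* If $k_0^{2/p}\ge C_2$, then $J=m$ and $k>m/C_2$. Hence $\tau\lambda_m\ge cm^2$. By Lemma A.2(b,c) and (A.5), there is $c_1>0$ with
$$
\rho_k\le Cme^{-c_1m},\qquad Y_k\le Cm^{p+1}.
$$
Take $t_+=m^pe^{c_1m}$. Then
$$
q_k(t_+)\le\rho_k+Y_k/t_+\le Cme^{-c_1m},\qquad L_k(2t_+)\le c_1mk+Cm. \tag{B.2}
$$
Also $q_k(t_-)\ge q(t_-)\ge E(t_-)\ge cm$. With $\ell=m-k$, we obtain $\Delta\ge(\ell-3)c_1m-Cm$. This is at least $m$ when $\ell\ge\ell_0$ and $\ell_0$ is large, which proves (B.1).

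*Part (i).* For $t\le t_-$, we have $P_k(t)\ge m\log q_k(t_-)\ge P_k(t_+)+\Delta$. Thus $\hat t>t_-$. By (A.1), (A.2) and (A.5),
$$
\hat\theta_2^2\ge\frac{Y_k(t_-)}k\ge c\,\frac{J^pW}k=c\,\frac Jk(J^p+N^p).
$$
This is (i). Moreover,
$$
\hat\theta_1\le\frac{q_k(t_-)}m\le\frac{CW}J,\qquad\text{and hence}\qquad \hat t\ge c\,\frac{J^{p+1}}k. \tag{B.3}
$$

*Part (ii).* Let $J=m$, and note that $\tau\lambda_m\asymp k^{p+2}m^{-p}$. If $\tau\lambda_m<1$, the claim follows from (B.3), since $W(m)\le2m$.

Otherwise, in Case 1, (B.3) and $\vartheta_k\ge\lambda_m$ give $1/(\hat t\vartheta_k)\le Ck/m$. For $C_2$ large, Lemma A.1 yields $\hat\theta_1\le4\rho_k/m$. Now apply Lemma A.2(b).

In Case 2, part (i) gives $\hat\theta_2^2\lambda_m\ge c$. Using $1+\hat t\vartheta_i\ge\hat\theta_2^2\lambda_m/\hat\theta_1$ and (B.2),
$$
m\log m+\ell\log\hat\theta_1-Cm\le P_k(\hat t)\le P_k(t_+)\le m\log m-\ell c_1m+Cm.
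$$
For $\ell_0$ large, this gives $\hat\theta_1\le e^{-c_1m/2}$.

*Part (iii).* Change variables to $(\theta_1,t)$ and integrate out $\theta_1$. The density of $t$ is proportional to
$$
t^{-1/2}\,q_k(t)^{-(m-3)/2}\,e^{-L_k(t)/2}.
$$
This is integrable because $\rho_k>0$ and $k\ge2$. By monotonicity of $q_k$ and $L_k$, the mass of $[0,t_-]$ is at most $(\sqrt2-1)^{-1}e^{-\Delta/2}$ times the mass of $[t_+,2t_+]$. The claim follows from (B.1). ∎

### B.2 Proof of Corollary 3.2

Fix $\theta_3$, and mark the corresponding quantities with a bar. Since $c_0^{-1}K\preceq\bar K\preceq c_0K$, the eigenvalue bounds (A1) hold for $\bar K$ with constant $c_0^2$. Also
$$
q(c_0t)\le\bar q(t)\le q(t/c_0),\qquad \bar Y_m\le c_0Y_m.
$$
The function $u\bar E(u)$ is increasing. With $\kappa=2c_0^2$, we therefore have
$$
\kappa\bar E(t)\ge\int_{t/\kappa}^t\frac{\bar E(u)}u\,du
=\bar q(t/\kappa)-\bar q(t)\ge q\Big(\frac t{2c_0}\Big)-q\Big(\frac t{c_0}\Big)\ge\frac12E\Big(\frac t{c_0}\Big).
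$$
After enlarging $M_0$, the lower bound on $E$ and the upper bounds on $q$ and $Y_m$ in (A.5) thus hold uniformly in $\theta_3$. Apart from the absence of breakdown, these are the only properties of the data used in B.1. Apply B.1 at $\theta_3=\hat\theta_3$. ∎

### B.3 Proof of Proposition 3.3

**Lemma B.1.** *Under (A2), for each $k$, we have $\vartheta_k\ge cJ^{-p}$ with probability at least $1-\delta/2$.*

*Proof.* We first record an interpolation bound. Suppose that $|y_i-i|\le\gamma\le1/4$ for $i=1,\dots,k$. Then, with an absolute constant $C_1$,
$$
\prod_{l\ne i}\frac{y_l^2}{|y_l^2-y_i^2|}\le Ci^{C_1\gamma}. \tag{B.4}
$$
Indeed, for $y_l=l$ the product equals $2(k!)^2/((k-i)!(k+i)!)\le2$. The perturbation changes the logarithm of the $l$th factor by at most $C\gamma(1/l+1/|l-i|)$ if $l\le2i$, and by at most $C\gamma i/l^2$ if $l>2i$. Summing over $l$ proves (B.4). Fix $\gamma$ with $C_1\gamma<1-1/p$.

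Let $x_0=\kappa k^{-p-2}$ for a small constant $\kappa$, and let $J_0=x_0^{-1/p}$. Since $\vartheta_k\ge\lambda_m$, it suffices to show that $\vartheta_k\ge cx_0$ when $\lambda_m<x_0/4$. Define the disjoint sets
$$
I_i=\{j:\ |\sqrt{\lambda_j/x_0}-i|\le\gamma\},\qquad 1\le i\le k.
$$
The corresponding interval of eigenvalues lies in $[\lambda_m,\lambda_1]$ and has length $4\gamma ix_0$. By (A1) and (A2), the gaps meeting it are at most $C(i^2x_0)^{1+1/p}$. For $\kappa$ small, it follows that
$$
|I_i|\ge\max\{3,\ cJ_0i^{-1-2/p}\}.
$$
Let $\Gamma_i=\sum_{j\in I_i}g_j^2$, so that $\mathbb E\,\Gamma_i^{-1}=1/(|I_i|-2)\le3/|I_i|$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_{i\le k}\frac{i^{2C_1\gamma-4}}{\Gamma_i}\le\frac C{J_0},\qquad
\sum_{\lambda_j\le x_0/4}\lambda_j^ag_j^2\le Cx_0^aJ_0\quad(a=1,2). \tag{B.5}
$$

Let $\deg\psi<k$, and set $\Sigma_a=\sum_j\lambda_j^{a+1}g_j^2\psi(\lambda_j)^2$. Choose $j_i\in I_i$ minimizing $|\psi(\lambda_j)|$. Then
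$$
\Sigma_a\ge c\,x_0^{a+1}\sum_ii^4\,\Gamma_i\,\psi(\lambda_{j_i})^2\qquad(a=1,2).
$$
Interpolate $\psi$ at the nodes $\lambda_{j_i}$. On $[0,x_0/4]$, the Lagrange polynomials are bounded by (B.4). The Cauchy–Schwarz inequality and (B.5) then give $\psi(x)^2\le C\Sigma_ax_0^{-a-1}/J_0$ on this interval.

Using (B.5) again for $\lambda_j\le x_0/4$, and the trivial bound for the other eigenvalues, we obtain
$$
\sum_j\lambda_j^ag_j^2\psi(\lambda_j)^2\le C\Sigma_a/x_0\qquad(a=1,2).
$$
Since $\lambda_jw_j=(\lambda_j+t_*\lambda_j^2)g_j^2$, it follows that
$$
\vartheta_k=\min_{\deg\psi<k}\frac{\sum_j\lambda_j^2w_j\psi(\lambda_j)^2}{\sum_j\lambda_jw_j\psi(\lambda_j)^2}\ge cx_0.\qquad∎
$$

On the intersection of this event with $\mathcal E$, (B.3) gives $1/(\hat t\vartheta_k)\le Ck/J$. Lemma A.1 then gives the last three inequalities of the proposition. Finally, (A.2) and (A.5) give
$$
Y_k\le\Big(1+\frac1{t_-\vartheta_k}\Big)^2Y_k(t_-)\le CJ^pW.
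$$
Thus $\hat\theta_2^2\le CJ^pW/k$, which matches Proposition 3.1(i). ∎

## Appendix C. The threshold

### C.1 The exact objective

Let $D(t)=\max\{N,\min\{t^{1/p},m\}\}$. For $0<\zeta<1$, let $U_\zeta=(t_*/(1+\zeta),\,(1+\zeta)t_*)$.

**Lemma C.1.** *Assume (2.1). Eventually, on $\mathcal E$,*
$$
P(t)-P(t_*)\ge-CD(t)^{2/3}\quad\text{for all }t\ge0,
$$
*and*
$$
P(t)-P(t_*)\ge cD(t)\quad\text{for all }t\notin U_\zeta.
$$

*Proof.* Note that $q(t_*)=\sum_jg_j^2\sim m$. Set
$$
\omega_j=\frac{mg_j^2}{q(t_*)},\qquad a_j=\frac{q(t_*)}{q(t)}\cdot\frac{1+t_*\lambda_j}{1+t\lambda_j}.
$$
Then $\sum\omega_j=\sum\omega_ja_j=m$, and $|\sum_{j\le i}(\omega_j-1)|\le Ci^{2/3}$. Therefore
$$
P(t)-P(t_*)=-\sum_j\log a_j=\sum_j\omega_j(a_j-1-\log a_j)+\sum_j(\omega_j-1)\log a_j. \tag{C.1}
$$

Write $D=D(t)$. Up to a constant, $\log a_j$ is the difference of the two nonincreasing sequences $\log\frac{1+u\lambda_j}{1+u\lambda_m}$, for $u=t_*$ and $u=t$. Each lies between $0$ and $\log(1+C(D/j)^p)$. Summation by parts bounds the absolute value of the last sum in (C.1) by
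$$
C\sum_jj^{-1/3}\log\big(1+C(D/j)^p\big)\le CD^{2/3}.
$$
The other sum is nonnegative, which proves the first claim.

Now let $t\notin U_\zeta$. Put $i_1=\lfloor\gamma D\rfloor$ and $i_2=\lceil m/2\rceil$, with $\gamma$ a small constant. Then
$$
\Big|\log\frac{a_{i_1}}{a_{i_2}}\Big|=\Big|\int_{t_*}^t\Big(\frac1{1+u\lambda_{i_2}}-\frac1{1+u\lambda_{i_1}}\Big)\frac{du}u\Big|.
$$
The integrand is nonnegative, and the range of integration contains $[D^p/(1+\zeta),D^p]$. On this interval $u\lambda_{i_2}\le2^pc_0$, while $u\lambda_{i_1}\ge2^{p+1}c_0+1$ for $\gamma$ small. The absolute value of the integral is therefore at least some $c>0$.

The sequence $a_j$ is monotone. Hence $|\log a_j|\ge c/2$ either for all $j\le i_1$ or for all $j\ge i_2$. Each of these sets has $\omega$-mass at least a constant times $D$, and so does the first sum on the right of (C.1). Since $D\ge N\to\infty$, the second claim follows. ∎

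We will use two further facts. If $k/N\to\infty$, then Lemma A.2(a) and $E(t_*)\le CN$ give $q_k(t_*)-q(t_*)=o(N)$. Since $L_k\le L$,
$$
P_k(t_*)\le P(t_*)+o(N),\qquad q_k(t_*)/m\to1. \tag{C.2}
$$
Moreover, $q_k(t)/q_k(t_*)$ lies between $1$ and $t_*/t$. In this regime, therefore, $t/t_*\to1$ implies consistency of the pair $\theta_1=q_k(t)/m$, $\theta_2^2=t\theta_1$.

### C.2 Proof of Proposition 3.4

The case $\ell=0$ follows from Lemma C.1, so let $\ell\ge1$.

*Step 1: the residual.* We show that
$$
\log\rho_k=-2H_pm+o(m). \tag{C.3}
$$
With probability tending to one, $m^{-3}\le w_j\le m^{p+2}$ for all $j$. The Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_m$ take the following values at zero:
$$
\Lambda_j=\prod_{i\ne j}\big(1-(i/j)^p\big)^{-1}.
$$
The function $x\mapsto\log|1-(x/j)^p|$ is monotone on each side of $j$. Its values at integers $i\ne j$ in $[0,m]$, and its integral over $[j-1,j+1]$, are $O(\log m)$. Comparing the sum with the integral gives, uniformly in $j$,
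$$
\log|\Lambda_j|=mG(m/j)+O(\log m).
$$

Every polynomial admissible in (A.3) satisfies $\sum_j\Lambda_jr(\lambda_j)=1$. By the Cauchy–Schwarz inequality,
$$
\rho_k\ge\Big(\sum_j\Lambda_j^2/w_j\Big)^{-1}\ge e^{-2H_pm-o(m)}.
$$

Conversely, let $y_*$ maximize $G$ on $[1,\infty)$. Let $S$ consist of the $\ell$ consecutive indices ending at $\lfloor m/y_*\rfloor$, and take $r(x)=\prod_{i\notin S}(1-x/\lambda_i)$. This vanishes at $\lambda_j$ for $j\notin S$. For $i\ne j$ we have $|1-(i/j)^p|\ge1/m$, so $|r(\lambda_j)|\le m^\ell/|\Lambda_j|$ for $j\in S$. Continuity of $G$ now gives (C.3).

By Lemma A.2(c) and summation by parts on $\mathcal E$,
$$
Y_k\sim Y_m=\sum_j(j^p+N^p)g_j^2\sim\frac{m^{p+1}}{p+1}. \tag{C.4}
$$

*Step 2: moderate $t$.* By (2.2) and $q_k\ge q$,
$$
P_k(t)\ge P(t)-\ell\log(1+t).
$$
Fix $\zeta$, and let $c$ be the constant in Lemma C.1. Choose $0<\gamma<H_p$ so small that eventually $\ell\log(1+t)\le cD(t)/2$ for all $t\le e^{\gamma m}$. This is possible because $t\le D(t)^p$ for $t\le m^p$, and $D(t)=m$ otherwise.

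By Lemma C.1 and (C.2), the minimum of $P_k$ on $[0,e^{\gamma m}]$ is attained only in $U_\zeta$. Its value is
$$
P(t_*)+o(m)=m\log m+o(m),
$$
where we used $L(t_*)\le CN$.

*Step 3: large $t$.* For $t\ge e^{\gamma m}$, the quantity $1/(t\vartheta_k)$ is exponentially small. Uniformly in this range,
$$
P_k(t)=m\log(\rho_k+Y_k/t)+k\log t+\sum_i\log\vartheta_i+o(1).
$$
Without the error term, the right side is minimized over $t>0$ at $\bar t=\ell Y_k/(k\rho_k)$. By (C.3) and (C.4), $\bar t>e^{\gamma m}$ eventually. The minimum value is
$$
m\log m+\ell\log(\rho_k/\ell)+k\log(Y_k/k)+\sum_i\log\vartheta_i.
$$
By (2.2) and Stirling's formula, $\sum_i\log\vartheta_i=-pm\log m+pm+O(\log m)$. Substituting (C.3) and (C.4), we find
$$
\min_{t\ge e^{\gamma m}}P_k(t)=m\log m+2H_p\big(\ell_*(p)-\ell\big)m+o(m).
$$

*Step 4: comparison.* If $\ell<\ell_*(p)$, then $\hat t\in U_\zeta$ eventually. Since $\zeta$ is arbitrary, this proves (i).

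If $\ell>\ell_*(p)$, then $\hat t\ge e^{\gamma m}$ eventually. Lemma A.1 gives $\hat\theta_1\sim\rho_k/\ell$ and $\hat\theta_2^2\sim Y_k/k$. Part (ii) follows from (C.3) and (C.4). ∎

## Appendix D. Proof of Proposition 3.5

### D.1 The trace remainder

We first show that, if $k/N\to\infty$, then on $\mathcal E$ and an event of probability tending to one,
$$
\xi_k\le Ck^{1-p}. \tag{D.1}
$$
Let $\Pi$ be the orthogonal projector onto $\mathcal V_k$, and let $v_j$ be the right singular vectors of $\hat A$. Then
$$
\xi_k=\sum_j\lambda_j\|(I-\Pi)v_j\|^2.
$$
For a small constant $\gamma$, the terms with $j>\gamma k$ contribute at most $Ck^{1-p}$.

For $j\le\gamma k$, let $\psi$ be the $j$th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_k$. Approximating $v_j$ by a multiple of $\hat A^\top\psi(K)b$ gives
$$
\lambda_j\|(I-\Pi)v_j\|^2\le w_j^{-1}\sum_{i>k}\lambda_iw_i\psi(\lambda_i)^2.
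$$
On $[0,\lambda_k]$,
$$
|\psi|\le\prod_{i\le k,\ i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}.
$$
Choose a constant integer $B$ such that $\lambda_i\le\lambda_j/3$ whenever $i\ge Bj$. The factors with $i\ge Bj$ are at most $1/2$. By (A2), each remaining factor is at most $Cj/|i-j|$, and Stirling's formula bounds their product by $e^{Cj}$. Thus $|\psi|\le e^{Cj}2^{Bj-k}\le e^{-k/2}$ for $\gamma$ small.

By (A.4), $\sum_{i>k}\lambda_iw_i\le Ck^{1-p}$. With probability tending to one, $\min_{j\le k}w_j\ge k^{-3}$. The terms with $j\le\gamma k$ therefore contribute at most $Ck^4e^{-k}$, which proves (D.1).

### D.2 Parts (i) and (ii)

Since $\vartheta_i\le\lambda_i$, we have $0\le L(t)-L_k(t)\le t\xi_k$. Hence
$$
P(t)\le P_k(t)+t\xi_k\qquad\text{for all }t\ge0. \tag{D.2}
$$

Suppose that $k/N\to\infty$. Then $t_*\xi_k=o(N)$ by (D.1). The right side of (D.2) is the profile of the corrected objective. By (C.2), it is at most $P(t_*)+o(N)$ at $t_*$. By Lemma C.1, it is at least $P(t_*)+cN$ outside $U_\zeta$. This proves (ii).

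Likewise, (D.2) gives $P_k\ge P(t_*)+cN-o(N)>P_k(t_*)$ at both endpoints of $U_\zeta$. Thus $P_k$ has a local minimizer in $U_\zeta$. Letting $\zeta\to0$ slowly proves the first half of (i).

Now let $k=O(N)$, and suppose that there is a consistent sequence of stationary points. Replacing $t$ by $t_*$ changes $Y_k(t)$ and $\nu_k(t)$ by factors tending to one. By (A.1),
$$
\frac{Y_k(t_*)}{t_*\nu_k(t_*)}\to1\quad\text{in probability}. \tag{D.3}
$$
After passing to a subsequence, either $k\asymp N$ or $k/N\to0$.

If $k\asymp N$, then $t_*/\tau\to0$. Lemma A.2(a) and (A.4) give
$$
Y_k(t_*)/t_*\sim E(t_*)\sim\nu_m(t_*)\asymp N.
$$
However, (2.2) gives
$$
\nu_m(t_*)-\nu_k(t_*)\ge\sum_{j>k}\frac{t_*\lambda_j}{1+t_*\lambda_j}\ge cN,
$$
which contradicts (D.3).

If $k/N\to0$, apply (A.2) and (A.5) at $\min\{t_*,t_-\}$. Monotonicity of $Y_k(t)$ gives $Y_k(t_*)/t_*\ge c\min\{N,J\}$. Since $\min\{N,J\}/k\to\infty$ and $\nu_k\le k$, this also contradicts (D.3).

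### D.3 Part (iii)

Denote the truncated SVD quantities by $q^S,L^S,P^S$. By (A.4),
$$
0\le q^S(t)-q(t)\le Ctk^{1-p},\qquad 0\le L(t)-L^S(t)\le Ctk^{1-p}.
$$
Thus (C.2), and the remark following it, hold for these quantities.

For $t\le(\gamma k)^p$, we have $tk^{1-p}\le\gamma^{p-1}D(t)$. For $\gamma$ small, Lemma C.1 shows that the minimum of $P^S$ on this range is attained only in $U_\zeta$.

For $t\ge(\gamma k)^p$, the numbers $\phi_j=t\lambda_j/(1+t\lambda_j)$, $j\le k$, are bounded below by a positive constant. We have
$$
t\,\frac{dP^S}{dt}=\sum_{j\le k}\phi_j-\frac m{q^S(t)}\sum_{j\le k}\Big(\phi_j(1-\phi_j)+\frac{t_*}t\phi_j^2\Big)g_j^2.
$$
Here $t_*/t\to0$ and $q^S(t)\ge\sum_{j>k}g_j^2\sim m$. The sequence $\phi_j(1-\phi_j)$ has total variation at most $1$. Summation by parts on $\mathcal E$ therefore gives, uniformly in this range,
$$
t\,\frac{dP^S}{dt}\ge\sum_{j\le k}\phi_j^2-o(k)>0.
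$$
Every global minimizer thus lies in $U_\zeta$ eventually, and $\zeta$ is arbitrary. ∎
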